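\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\hgap}{\widehat{\operatorname{gap}}}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\hD}{\widehat\Delta}
\newcommand{\hU}{\widehat U}
\newcommand{\hl}{\widehat\lambda}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Exact Spectral Identifiability for Probes without a Feature Model}
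\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spectral probe uses the leading eigenspace of the empirical second moment of a representation $h$. Huang proposed that such probes undergo a phase transition, and that they can be trusted when a split-half error estimate is smaller than the observed eigengap. We determine the transition and prove the rule. We assume only that $\|h\|=O(\sqrt n)$ and that the one-dimensional marginals have bounded moments of some order $q>4$. The dimension is arbitrary, and quadratic forms of $h$ need not concentrate. We show that the leading sample eigenvalues are asymptotically
\[
\inf_{M\succ0}\ \lambda_k\Big(M^{-1}+\E\frac{hh^\top}{1-h^\top Mh/n}\Big),
\]
subject to a correction for events of probability of order $1/n$. This gives the asymptotic law of the largest eigenvalue and of the operator-norm estimation error for every distribution in the class, and a formula for eigenvector overlaps. The result fails at $q=4$. We deduce that the observed eigengap times the sine of the subspace error is at most the split-half estimate, up to $o_P(1)$. The resulting acceptance threshold is optimal: any larger one can accept a subspace orthogonal to the truth.
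\end{abstract}

\section{Introduction}

Linear probes are a standard way to ask what a frozen network has learned \cite{alain,belinkov}. Huang \cite{huang} studies probes supported on the top eigenspace of $\Gamma=\E[hh^\top]$ and proposes the \emph{Spectral Identifiability Principle} (SIP). It compares the eigengap with the error $\Delta=\|\hG-\Gamma\|$ of the empirical second moment. That work observes a phase transition in simulations and recommends a pass/fail test computed from two halves of the sample. It leaves two questions open: \emph{where is the transition, and is the test valid?}

\paragraph{From bounds to exact values.}
In high dimension the transition occurs when $\|h\|^2$ is comparable to $n$. Each summand $h_ih_i^\top/n$ then has norm of order one, and a bound that loses a constant factor cannot locate the threshold. Random matrix theory gives exact answers when quadratic forms $h^\top Mh/n$ concentrate, and for certain structured mixtures. A learned representation need not have either property. Two classes with different covariances can already destroy the concentration.

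\paragraph{A variational view of the sample spectrum.}
We keep $h^\top Mh/n$ as a random variable. For every deterministic $M\succ0$ that keeps it below one, we prove that with high probability
\begin{equation}\label{eq:intro}
\hG\ \preceq\ M^{-1}+\E\frac{hh^\top}{1-h^\top Mh/n}+o(1)\,I .
\end{equation}
We call the right side an \emph{envelope}. We also prove the converse: once events too rare to be sampled are discarded, the best envelope attains the sample eigenvalue.

\paragraph{Contributions.}
\begin{itemize}
\item[(i)] \textbf{Theory.} We prove \eqref{eq:intro} and its converse under marginal moment and norm bounds alone (Theorem~\ref{thm:main}). This determines $\Delta$ and gives a formula for subspace overlaps.
\item[(ii)] \textbf{Methodology.} We prove that the split-half test is an asymptotically valid certificate with constant one, with no assumption on the population eigengap (Theorem~\ref{thm:cert}).
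\item[(iii)] \textbf{Sharpness.} We compute the transition for scale mixtures with arbitrarily dependent coordinates. We also show that neither the moment exponent nor the threshold of the test can be improved (Section~\ref{sec:ex}).
\end{itemize}

\section{Related Work}

\paragraph{Background.}
The analysis in \cite{huang} combines the Davis--Kahan theorem \cite{dk} with matrix Bernstein \cite{tropp}. With more than four marginal moments, the logarithm in Bernstein's bound can be removed at the price of unspecified constants \cite{tikhomirov,az}.

\paragraph{Exact spectral asymptotics.}
For independent coordinates, the spectral edge is due to \cite{ybk}, and the spiked transition to \cite{bbp,paul} in the Gaussian case. Chafa\"i and Tikhomirov \cite{ct} obtain the edge for isotropic vectors under a tail condition on projections of all ranks. Outliers and local laws are known under concentration of quadratic forms \cite{wwf,fmpw,mm}. Gaussian mixtures and heteroscedastic noise have their own analyses \cite{bgc,hbf}. Apart from the norm bound, our hypotheses concern only one-dimensional marginals.

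\paragraph{Free probability and sharp concentration.}
The closest general theory compares a random matrix with a free semicircular model \cite{bbvh,bvh,bcsvh}. For general non-Gaussian sums, its errors vanish when the summands have vanishing norm, which excludes our regime. Variational formulas of our type originate with Lehner \cite{lehner}. Parmaksiz and van Handel \cite{pvh} give a version for singular values of free operators that has the same shape as ours. The underlying fixed-point equation is that of an operator-valued free compound Poisson element \cite{speicher}. Our contribution is to show that such a formula governs the random matrix under these weak hypotheses.

\paragraph{Position of this work.}
Our proof uses leave-one-out resolvent identities \cite{sb} and adds one sample at a time behind a moving barrier, as in \cite{bss,sv,ct}. The barrier here is a matrix and moves along a characteristic of the fixed-point equation; compare \cite{vsw}. The main new step is a rank-one inequality that upgrades a weak estimate in each fixed direction to an operator inequality. On the statistical side, the bootstrap can fail for spectra in proportional dimension \cite{ekp}, and observable estimates of principal-component error such as \cite{bernstein} use a factor model. Our certificate needs no such model.

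\section{Preliminaries}

\paragraph{Data and representation.}
Let $(s_i,h_i)$, $i\le n$, be independent copies of $(s,h)\in\{-1,1\}\times\R^d$. The sign may depend on $h$ in any way. Put
\[
x=h/\sqrt n,\qquad S=\sum_{i=1}^n s_ix_ix_i^\top,\qquad \hG=\sum_{i=1}^n x_ix_i^\top,\qquad \Gamma=\E[hh^\top].
\]
The main case is $s\equiv1$, where $S=\hG$. Signs also cover bounded label-dependent weights, whose moduli can be absorbed into $h$. Eigenvalues are in decreasing order, and $\|\cdot\|$ is the Euclidean or operator norm.

\paragraph{Subspaces and the split-half estimate.}
Fix $k$ and assume $d>k$. Let $U$ and $\hU$ be top-$k$ eigenspaces of $\Gamma$ and $\hG$, with $U$ chosen deterministically if there are ties. Write $\Pi_W$ for the projection onto a subspace $W$, and $\sin\Theta(\hU,U)=\|\Pi_{\hU}-\Pi_U\|$. Set $\hl_j=\lambda_j(\hG)$. For even $n$, let $\hG_1,\hG_2$ be the empirical second moments of the first and second halves of the sample. Define
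\[
\gap(\Gamma)=\lambda_k(\Gamma)-\lambda_{k+1}(\Gamma),\qquad
\hgap=\hl_k-\hl_{k+1},\qquad \hD=\tfrac12\|\hG_1-\hG_2\|.
\]
The test of \cite{huang} passes when $\hD<\hgap$.

\paragraph{Envelopes.}
For a symmetric matrix $M$ and an event $T$ determined by $(s,h)$, let
\[
\Gamma[M,T]=\E\Big[\frac{s\,hh^\top}{1-s\,x^\top Mx}\,\one_T\Big].
\]
The pair $(M,T)$ is \emph{admissible} if $M\succ0$, $s\,x^\top Mx<1$ on $T$, and the expectation converges absolutely. We omit $T$ when it has probability one. For symmetric $A$ and $t>0$, define
\begin{equation}\label{eq:Lambda}
\Lambda_k(A,t)=\inf\Big\{\lambda_k\big(A+M^{-1}+\Gamma[M,T]\big):\ (M,T)\text{ admissible},\ \Pr(T^c)\le t/n\Big\}.
\end{equation}
Thus $t$ bounds the expected number of samples in the discarded event.

\paragraph{Notation.}
Table~\ref{tab:notation} collects the main quantities.

\begin{table}[h]\centering\small
\begin{tabular}{lll}\toprule
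Quantity & Meaning & Role\\\midrule
$x^\top Mx$ & leverage of a sample & random; need not concentrate\\
$M^{-1}+\Gamma[M,T]$ & envelope & deterministic upper bound for $S$\\
$\Lambda_k(A,t)$ & best envelope eigenvalue & locates $\lambda_k(A+S)$\\
$\hD/\hgap$ & split-half ratio & observable bound for $\sin\Theta$\\\bottomrule
\end{tabular}
\caption{Quantities used in Section~\ref{sec:principle}.}\label{tab:notation}
\end{table}

\section{Exact Spectral Identifiability}\label{sec:principle}

\paragraph{Opening.}
The first theorem describes the sample spectrum in terms of the population. The second uses that description to draw conclusions about the population from one sample.

\subsection{Assumptions}
The dimension $d$ and the law of $(s,h)$ may vary arbitrarily with $n$. We fix $q>4$ and $K,L\ge1$, and assume:
\begin{itemize}
\item \textbf{(R) Regularity.} $\E|a^\top h|^q\le L^q$ for every unit vector $a$.
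\item \textbf{(V) Norm control.} $\|h\|^2\le Kn$ almost surely.
\end{itemize}
All limits are as $n\to\infty$. Since they hold along every sequence of laws, they are uniform over this class. The scale in (V) is the largest at which a typical summand has bounded norm.

\subsection{Theorem (The Sample Spectrum)}

\begin{theorem}\label{thm:main}
Assume \textup{(R)} and \textup{(V)}. Fix $\eps,t>0$ and $k\ge1$. Let $A=A_n$ be deterministic symmetric matrices of bounded norm.
\begin{enumerate}
\item \textbf{Envelope.} For every sequence of deterministic admissible matrices $M$,
\[
\Pr\big\{S\preceq M^{-1}+\Gamma[M]+\eps I\big\}\to1 .
\]
\item \textbf{Exactness.}
\begin{align}
\liminf\ \Pr\{\lambda_k(A+S)\le\Lambda_k(A,t)+\eps\}&\ \ge\ e^{-t},\label{eq:up}\\
\limsup\ \Pr\{\lambda_k(A+S)\le\Lambda_k(A,t)-\eps\}&\ \le\ e^{-t}\sum_{j=0}^{k-1}\frac{t^j}{j!}.\label{eq:low}
\end{align}
\item \textbf{Limit laws.} If $\mathcal E$ is a standard exponential variable, the L\'evy distance between the laws of $\lambda_1(A+S)$ and $\Lambda_1(A,\mathcal E)$ tends to zero. For any $k$, if $\Lambda_k(A,t')-\Lambda_k(A,1)\to0$ for every fixed $t'>0$, then
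\[
\lambda_k(A+S)=\Lambda_k(A,1)+o_P(1).
\]
\end{enumerate}
\end{theorem}

The parameter $t$ cannot be dispensed with. A type of sample that has probability $1/n$ and large norm may or may not appear, so the top eigenvalue need not concentrate.

\paragraph{Proof sketch.}
Add the samples one at a time, and move a barrier linearly from $M^{-1}$ to the envelope. A resolvent estimate shows that each new sample has polynomially small mass on eigenvectors near the barrier. The rest of the spectrum amplifies the effect of this mass by the factor $1/(1-s\,x^\top Mx)$. In expectation, the motion of the barrier cancels the effect. For the converse, a regularized expected resolvent in an empty spectral window yields an envelope. The full proof is in Appendix~\ref{app:main}.

\subsection{Theorem (The Split-Half Certificate)}

\begin{theorem}\label{thm:cert}
Assume \textup{(R)} and \textup{(V)}, and fix $k$ and $\eps>0$. With probability tending to one,
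\begin{equation}\label{eq:cert}
\hgap\cdot\sin\Theta(\hU,U)\le\hD+\eps
\qquad\text{and}\qquad
\gap(\Gamma)\ge\hgap-\hD-\eps .
\end{equation}
Conversely, let $k=1$ and $c>1$. There are constants $K,L$ and laws satisfying \textup{(R)} and \textup{(V)} such that, with probability tending to one, $\hgap$ is bounded away from zero, $\hD<c\cdot\hgap$, and $\hU\perp U$.
\end{theorem}

\paragraph{Proof sketch.}
Eigenvalues above a gap come from individual samples or from a deterministic subspace of bounded dimension. Passing the test excludes the first source. On a deterministic subspace of bounded dimension, the true error and the split-half error have asymptotically equal norms. We then apply Davis--Kahan to a comparison matrix that equals $\Gamma$ on this subspace and $\hG$ on its complement. See Appendix~\ref{app:cert}, and Section~\ref{sec:sharp} for the converse.

\section{Interpreting and Applying the Principle}\label{sec:apply}

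In this section $s\equiv1$, and (R) and (V) hold. Proofs are in Appendix~\ref{app:cor}.

\paragraph{The estimation error.}
Taking $A=-\Gamma$ determines the error that appears in SIP.

\begin{corollary}\label{cor:delta}
The L\'evy distance between the laws of $\Delta$ and $\Lambda_1(-\Gamma,\mathcal E)$ tends to zero. Moreover, with $R=\operatorname{ess\,sup}\|h\|^2/n$ and $\sigma^2=\|\E[\|h\|^2hh^\top]\|/n$,
\[
\Delta\le2\sigma+R+o_P(1).
\]
\end{corollary}

This bound has no dimensional factor, and has the form of Voiculescu's bound for free summands \cite{voiculescu}. It is attained by vectors of independent signs with $d/n\to\gamma$, for which $\Delta\to2\sqrt\gamma+\gamma$.

\paragraph{Geometric interpretation.}
High-dimensional sampling gives extra weight to samples with large leverage. If the leverage is constant, $\Gamma[M]$ is a multiple of $\Gamma$. Otherwise the two can have different eigenvectors. The overlap with a given subspace is obtained by differentiation, as in \cite{bcsvh}.

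\begin{corollary}\label{cor:overlap}
Let $\Pi$ be a deterministic projection, for example $\Pi_U$. Suppose that for $j\le k$ and $\tau$ near zero, $\Lambda_j(\tau\Pi,t)$ has a limit independent of $t>0$. Let $\Phi(\tau)$ be the sum of these $k$ limits. Then $\Phi$ is convex, and
\[
\Phi'(0-)-o_P(1)\le\tr(\Pi_{\hU}\Pi)\le\Phi'(0+)+o_P(1).
\]
\end{corollary}

\paragraph{Practical use.}
The certificate also bounds the disagreement of the probe. Let $w\in U$ be a unit vector, $f_\star=\sign(w^\top h)$ and $\widehat f=\sign(w^\top\Pi_{\hU}h)$.

\begin{corollary}\label{cor:probe}
Suppose $\Pr\{|w^\top h|\le u\}\le C_0u^\kappa$ for all $u>0$. For fixed $\eps>0$, with probability tending to one over the sample,
\[
\Pr_h\{\widehat f\ne f_\star\}\le(C_0+1)\Big(L\,\frac{\hD+\eps}{\hgap}\Big)^{\kappa q/(\kappa+q)} .
\]
\end{corollary}

The risk bound in \cite{huang} has a factor $\sup\|h\|^\kappa$, which is of order $n^{\kappa/2}$ in our regime. That factor is absent here.

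\paragraph{Limitations.}
The results are asymptotic, with $k$ fixed, and we give no useful numerical remainder. They do not resolve gaps that tend to zero. The split is unstratified, whereas \cite{huang} suggests stratifying. If features are clipped at a fixed level, the certificate concerns the eigenspace of the clipped law. A failed test does not imply that the probe is wrong.

\section{Exactly Solvable Examples}\label{sec:ex}

\subsection{Variability: The Transition for Scale Mixtures}

Let $h=\rho g$. Here $\rho\ge0$ has a fixed bounded law with $\E\rho^2=1$ and is independent of $g$. Assume that $g$ satisfies (R) and that, for fixed $\theta,\gamma>0$ and a unit vector $u$,
\[
\|\E gg^\top-I-\theta uu^\top\|\to0,\qquad \operatorname{ess\,sup}\big|\|g\|^2/n-\gamma\big|\to0 .
\]
Nothing else is assumed about the coordinates of $g$. For $0<m<\bar m=1/(\gamma\|\rho\|_\infty^2)$, put
\[
\psi(m)=\E\frac{\rho^2}{1-\gamma m\rho^2}.
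\]
Let $(0,m_*)$ be the maximal interval on which the convex function $1/m+\psi(m)$ decreases, and set $\theta_c=1/(m_*\psi(m_*-))$.

\begin{proposition}\label{prop:bbp}
Let $\widehat u$ be a top unit eigenvector of $\hG$. If $\theta<\theta_c$, then $(\widehat u^\top u)^2\to0$ in probability. If $\theta>\theta_c$ and $m<m_*$ solves $\theta m\psi(m)=1$, then in probability
\[
\hl_1\to(1+\theta)\psi(m),\qquad (\widehat u^\top u)^2\to\frac{1-m^2\psi'(m)}{1+\theta m^2\psi'(m)}>0 .
\]
Moreover $\theta_c\ge\sqrt\gamma$, with equality exactly when $\rho$ is constant.
\end{proposition}

For constant $\rho$ the overlap is $(1-\gamma/\theta^2)/(1+\gamma/\theta)$. So the Gaussian formulas of \cite{bbp,paul} require only a thin shell and $q>4$ marginal moments. In this model, no clipping of $\rho$ gives a lower threshold than full normalization.

\subsection{Geometry: The Threshold One Is Optimal}\label{sec:sharp}

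We prove the converse in Theorem~\ref{thm:cert}. Fix a small $\delta>0$. Let $\xi$ be uniform on $\{-1,1\}^m$ with $m=\lfloor\delta^4n\rfloor$, and let $u,v$ be two further orthonormal directions. Set
\[
h=\begin{cases}
\sqrt2\,\xi&\text{with probability }1/2,\\
\delta^{-2}v+\delta^{-1}\xi&\text{with probability }\delta^4,\\
\big(\tfrac{1+2\delta^2}{1/2-\delta^4}\big)^{1/2}u&\text{otherwise.}
\end{cases}
\]
Conditions (R) and (V) hold with constants depending on $\delta$. The eigenvalues of $\Gamma$ on $u$, $\R^m$ and $v$ are $1+2\delta^2$, $1+\delta^2$ and $1$. Hence $U=\operatorname{span}(u)$.

The $\R^m$ component of $h$ has $R\le\delta^2$ and $\sigma^2\le3\delta^4$. Apply Corollary~\ref{cor:delta} to it on each half of the sample, and the law of large numbers to the $uu$ and $vv$ entries. With probability tending to one,
\[
\hG=I+vy^\top+yv^\top+O(\delta^2),\qquad
\tfrac12(\hG_1-\hG_2)=v\tilde y^\top+\tilde yv^\top+O(\delta^2),
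\]
with absolute implied constants. Here $y=n^{-1}\delta^{-3}\sum\xi_i$, summed over samples of the second type, and $\tilde y$ is the same sum with the signs of the split. Given the types, each vector has $m$ independent coordinates, so $\|y\|,\|\tilde y\|\to\delta$ in probability.

Thus $\hl_1-1$, $\hgap$ and $\hD$ all equal $\delta+O(\delta^2)$. But $u$ is an exact eigenvector of $\hG$, with eigenvalue $1+O(\delta^2)$. So $\hU\perp U$, while $\hD/\hgap=1+O(\delta)$. \qed

\subsection{Heavy Tails: Four Moments Are Not Enough}

Let $h=\sqrt n\,e_J$, with $J$ uniform on $n^2$ coordinates. Then (V) holds, and $\E(a^\top h)^4\le1$ for unit $a$. For $M=\frac23I$ the envelope is $(\frac32+\frac3n)I$. With probability tending to $1-e^{-1/2}$, two samples coincide and $\hl_1\ge2$. So Theorem~\ref{thm:main} is false for $q=4$.

\section{Discussion and Future Directions}

\paragraph{Why the certificate needs randomness.}
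The deterministic inequality $\sin\Theta\le\Delta/\gap(\Gamma)$ stated in \cite{huang} does not hold for all perturbations. For $\Gamma=\operatorname{diag}(1,0)$ and $\hG=\operatorname{diag}(0.4,0.6)$, its sides are $1$ and $0.6$. Exchanging the two matrices refutes the version with $\hgap$. Theorem~\ref{thm:cert} shows that the proposed threshold is nevertheless correct for sampling noise.

\paragraph{Outlook.}
Three extensions remain open: explicit finite-sample remainders, growing $k$, and summands of higher rank, such as per-example Fisher matrices of multiclass models.

\section{Conclusion}

Under a norm bound and more than four marginal moments, one variational problem governs the leading spectrum of an empirical second moment. It determines the estimation error and the recovery transition without a model for the features. It also shows that the split-half SIP test is asymptotically valid and that its threshold cannot be raised.

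\appendix
\section{Formal Statements and Proofs}

Constants may depend on $q,K,L$ and on other fixed parameters, but not on $n$, $d$ or the law. The index $n$ may run through any subsequence. By (R) and H\"older's inequality, for a complex vector $b$ and a scalar random variable $\phi$,
\begin{equation}\label{eq:basic}
\|b^\top h\|_{L^q}\le L\|b\|,\qquad \|\E[\phi\,hh^\top]\|\le L^2\|\phi\|_{L^2}.
\end{equation}
Put $c_0=1/4-1/q>0$. Since $q(1/2-c_0)>2$, Markov's inequality gives, for $j=1,2$,
\begin{equation}\label{eq:markov}
\|Z\|_{L^{jq/2}}\le Cn^{-1/2}(\log n)^C\quad\Longrightarrow\quad\Pr\{|Z|>n^{-c_0}\}=o(n^{-j}).
\end{equation}
The function $\ell\mapsto s/(1-s\ell)$ increases where $s\ell<1$. Hence $\Gamma[N]\preceq\Gamma[M]$ if $0\preceq N\preceq M$ and $M$ is admissible. Finally, $\Lambda_k(A,t)$ is bounded, because $\Gamma[M,T]\succeq-L^2I$ and $M=I/(2K)$ is admissible.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

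\noindent\textbf{Step 1: resolvents in fixed directions.}
Let $H=A+\sum_{i\le m}s_ix_ix_i^\top$, with $0\le m\le n$ and $A$ deterministic and symmetric. For $\im w>0$, put $G=G(w)=(w-H)^{-1}$, $\bar G=\E G$ and $\zeta=\min(1,\im w)$. Subscripts on $G$ denote deleted samples. The Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
\begin{gathered}
\beta_i:=\frac1{1-s_ix_i^\top G_ix_i}=1+s_ix_i^\top Gx_i,\\
Gx_i=\beta_iG_ix_i,\qquad G-G_i=s_i\beta_iG_ix_ix_i^\top G_i .
\end{gathered}
\end{equation}
In particular $|\beta_i|\le1+K/\zeta$.

\begin{lemma}\label{lem:res}
For deterministic unit vectors $a,b$ and $i\le m$,
\begin{equation}\label{eq:conc}
\|a^\top(G-\bar G)b\|_{L^{q/2}}+\|x_i^\top(G_i-\bar G)x_i\|_{L^{q/2}}\le C\zeta^{-3}n^{-1/2}.
\end{equation}
If $|1-s\,x^\top\bar Gx|\ge\alpha>0$ on $T$, then
\begin{equation}\label{eq:dyson}
\big\|\big(w-A-\tfrac mn\Gamma[\bar G,T]\big)\bar G-I\big\|\le C_\alpha\zeta^{-5}\big(n^{-1/2}+\Pr(T^c)^{1/2}\big).
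\end{equation}
\end{lemma}

\begin{proof}
The case $m=0$ is trivial. Since $G_i$ is independent of sample $i$, \eqref{eq:basic} and \eqref{eq:sm} give $\|a^\top(G-G_i)b\|_{L^{q/2}}\le C\zeta^{-3}/n$. The same bound therefore holds for $\|\E G_i-\bar G\|$, and for the $L^{q/2}$ norm of each Doob martingale difference of $a^\top Gb$. Burkholder's inequality, in the form $\|\sum d_i\|_{L^p}^2\le C_p\sum\|d_i\|_{L^p}^2$ for $p\ge2$, bounds the first term in \eqref{eq:conc}. For the second, apply this bound to $G_i$ conditionally on $x_i$, and use (V).

Taking expectations in $(w-H)G=I$ gives
\[
(w-A)\bar G-I=\tfrac mn\E[s_1\beta_1h_1h_1^\top G_1].
\]
Let $\beta'=\one_T/(1-s_1x_1^\top\bar Gx_1)$. On $T$ we have $\beta_1-\beta'=s_1\beta_1\beta'\,x_1^\top(G_1-\bar G)x_1$. Hence
\[
\|\beta_1-\beta'\|_{L^2}\le C_\alpha\zeta^{-4}\big(n^{-1/2}+\Pr(T^c)^{1/2}\big).
\]
Also $\|(a^\top h_1)(h_1^\top G_1b)\|_{L^2}\le L^2/\zeta$. So we may replace $\beta_1$ by $\beta'$ within the stated error. The expectation then factors as $\Gamma[\bar G,T]\,\E G_1$, and we replace $\E G_1$ by $\bar G$.
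\end{proof}

\medskip\noindent\textbf{Step 2: little spectral mass near the barrier.}
For $0<\alpha<1$, call $M$ \emph{$\alpha$-regular} if $M\succeq\alpha I$ and $s\,x^\top Mx\le1-\alpha$ almost surely.

\begin{lemma}\label{lem:weak}
Fix $\alpha,\eta,C_1>0$. Let $M$ be $\alpha$-regular, and let $H$ be as in Step 1, with
\[
\|A\|\le C_1,\qquad A+M^{-1}+\tfrac mn\Gamma[M]\preceq-2\eta I .
\]
Let $P$ be the spectral projection of $H$ for $(-\eta,\infty)$. There are $c>0$ and $\eps_n\to0$ such that each real unit vector $a$ satisfies, with probability $1-o(1/n)$,
\[
\|Pa\|^2\le n^{-c},\qquad a^\top(-H)^{-1}(I-P)a\le a^\top Ma+\eps_n .
\]
The inverse is taken on the range of $I-P$. All bounds are uniform in $a,m,A,M$.
\end{lemma}

\begin{proof}
Define $\Psi_w(N)=(w-A-\frac mn\Gamma[N])^{-1}$, $N_0=0$ and $N_{j+1}(w)=\Psi_w(N_j(w))$. Fix a large constant $R_0>2\eta$. On the ball $\|N\|\le2/R_0$ of complex symmetric matrices, $\Gamma[N]$ is bounded by $2L^2$ and is $4KL^2$-Lipschitz. For $|w|\ge R_0$, the map $\Psi_w$ therefore preserves this ball and is $\frac12$-Lipschitz on it.

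Let $\mathcal C$ be the circle with center $w_0=2\ii R_0$ and radius $R_0$. On $\mathcal C$, the matrix $\bar G$ lies in the ball, and $\|\bar G-\Psi_w(\bar G)\|\le Cn^{-1/2}$ by \eqref{eq:dyson}. Thus $\|\bar G-N_n\|\le Cn^{-1/2}$. By \eqref{eq:conc}, Minkowski's inequality and \eqref{eq:markov}, with probability $1-o(1/n)$,
\begin{equation}\label{eq:circle}
\oint_{\mathcal C}|a^\top(G(w)-N_n(w))a|\,|dw|\le n^{-c_0}.
\end{equation}

Put $J=[-R_0,-2\eta]$. We claim that for $j\ge1$, $N_j$ is analytic off $J$, that $\im N_j\prec0$ in the upper half-plane, and that $0\prec N_j(w)\preceq M$ for real $w>-2\eta$. We argue by induction, starting from $N_0=0$.
\begin{itemize}
\item If $\im w>0$, then $s-x^\top N_jx$ does not vanish on the compact set $\|x\|^2\le K$, and its reciprocal has nonpositive imaginary part. So $\im\Gamma[N_j]\preceq0$ and $\im N_{j+1}\prec0$.
\item If $w>-2\eta$, the denominators $1-s\,x^\top N_jx$ are at least $\alpha$. Monotonicity gives $w-A-\frac mn\Gamma[N_j]\succeq M^{-1}$.
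\end{itemize}
The ball argument covers $|w|>R_0$, and conjugation covers the lower half-plane. This proves the claim.

Also $wN_n(w)\to I$ at infinity. By the Nevanlinna representation, $a^\top N_n(w)a=\int(w-u)^{-1}d\mu(u)$ for a probability measure $\mu$ on $J$. At $w=0$ this gives $\int|u|^{-1}d\mu\le a^\top Ma$.

Let $\mu'$ be the spectral measure of $H$ at $a$, and assume \eqref{eq:circle}. Cauchy's formula gives $|\int(w_0-u)^{-j}d(\mu'-\mu)|\le R_0^{-j}n^{-c_0}$. The map $\omega(u)=1-4\ii R_0/(w_0-u)$ identifies $\R\cup\{\infty\}$ with the unit circle. The binomial theorem and conjugation give
\begin{equation}\label{eq:fourier}
\Big|\int\omega^j\,d(\mu'-\mu)\Big|\le5^{|j|}n^{-c_0}\qquad(j\in\mathbb Z).
\end{equation}

The sets $J$ and $[-\eta,\infty]$ map to disjoint closed arcs, which a line strictly separates. So for some $|\omega_0|=1$, the function $y=(1+\re(\omega_0\omega))/2\ge0$ satisfies $y\le y_0$ on $J$ and $y\ge y_1>y_0$ on $[-\eta,\infty]$. The trigonometric polynomial $y^j$ has degree $j$, and its coefficients have absolute sum one. Hence
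\[
\mu'([-\eta,\infty))\le(y_0/y_1)^j+(5/y_1)^jn^{-c_0}.
\]
Taking $j$ to be a small multiple of $\log n$ proves the first bound.

For the second, $\phi(u)=\min(1/|u|,1/\eta)$ is continuous on $\R\cup\{\infty\}$. Uniform approximation by trigonometric polynomials and \eqref{eq:fourier} give $\int\phi\,d\mu'\le\int\phi\,d\mu+o(1)\le a^\top Ma+o(1)$.
\end{proof}

\medskip\noindent\textbf{Step 3: a rank-one inequality.}
For an even integer $p\ge2$, put $F(H)=\tr H_+^p$, where $H_+$ is the positive part of $H$. This function is monotone and convex, with gradient $pH_+^{p-1}$.

\begin{lemma}\label{lem:step}
Let $H$ be symmetric, with spectral projection $P$ for $(-\eta,\infty)$, where $\eta>0$. Let $s=\pm1$ and $\ell>0$ satisfy $1-s\ell\ge\alpha>0$. Suppose
\[
\|Px\|^2\le\delta,\qquad x^\top(-H)^{-1}(I-P)x\le\ell .
\]
Then for every $\eps>0$,
\[
F(H+sxx^\top)\le F(H)+p\Big(\frac s{1-s\ell}+\eps\Big)x^\top H_+^{p-1}x+C_{p,\alpha,\eps}\,\delta^p .
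\]
\end{lemma}

\begin{proof}
Put $y=Px$, $y'=x-y$ and $b=s/(1-s\ell)$. For real $u,v$,
\[
\frac{u^2}\ell+bv^2-s(u+v)^2=\frac{1-s\ell}\ell u^2-2suv+\frac\ell{1-s\ell}v^2\ge0 .
\]
Hence $sxx^\top\preceq y'y'^\top/\ell+byy^\top$. The second hypothesis says that $H(I-P)+y'y'^\top/\ell\preceq0$. Therefore $H+sxx^\top\preceq H_++byy^\top$, and
\[
F(H+sxx^\top)\le\tr(H_++byy^\top)^p .
\]
Expand the power. The terms of degree zero and one in $b$ sum to $F(H)+pb\,x^\top H_+^{p-1}x$.

A word of degree $j\ge2$ has trace $b^j\prod_{i\le j}y^\top H_+^{m_i}y$, where $\sum m_i=p-j$ and $H_+^0=I$. By H\"older's inequality for the spectral measure at $y$, its modulus is at most $\alpha^{-j}\delta^{j-1}y^\top H_+^{p-j}y$. For any $\eps'>0$ and all $u\ge0$, we have $\delta^{j-1}u^{p-j}\le\eps'u^{p-1}+C_{p,\eps'}\delta^{p-1}$. So the word contributes at most $\alpha^{-j}(\eps'x^\top H_+^{p-1}x+C_{p,\eps'}\delta^p)$. Sum over the words and take $\eps'$ small.
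\end{proof}

\medskip\noindent\textbf{Step 4: the envelope.}
First suppose that $M$ is $\alpha$-regular for a fixed $\alpha$. Take $0<\eta<\alpha/2$, and define
\[
\ell=x^\top Mx+\eta,\qquad b=\frac s{1-s\ell}+\eta,\qquad B=\E[b\,hh^\top]+\eta I .
\]
Then $b\ge-1$, $\|B\|\le C_\alpha$, and $\Gamma[M]\preceq B\preceq\Gamma[M]+C_\alpha\eta I$. Set
\[
Y_0=-M^{-1}-3\eta I,\qquad H_i=Y_{i-1}-B/n,\qquad Y_i=H_i+s_ix_ix_i^\top .
\]
Let $\mathcal F_i$ be generated by the first $i$ samples. The matrix $H_i$ is $\mathcal F_{i-1}$-measurable, with deterministic part $-M^{-1}-3\eta I-iB/n$. For large $n$ it satisfies the hypotheses of Lemma~\ref{lem:weak} with $m=i-1$.

Let $\mathcal G_i$ be the event that $H_i,x_i,\ell_i$ satisfy the two displayed hypotheses of Lemma~\ref{lem:step} with $\delta=Kn^{-c}$. Applying Lemma~\ref{lem:weak} conditionally on $x_i$ gives $\Pr(\mathcal G_i^c)=o(1/n)$, uniformly in $i$. By Markov's inequality, the event
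\[
\mathcal A_i=\{\Pr(\mathcal G_i^c\mid\mathcal F_{i-1})\le\eta^2/L^4\}\in\mathcal F_{i-1}
\]
also has probability $1-o(1/n)$.

On $\mathcal A_i$, the bound $b\ge-1$ and \eqref{eq:basic} give $\E[b_ih_ih_i^\top\one_{\mathcal G_i}\mid\mathcal F_{i-1}]\preceq B$. On this event, Lemma~\ref{lem:step} and then convexity yield
\[
\E[F(Y_i)\one_{\mathcal G_i}\mid\mathcal F_{i-1}]
\le F(H_i)+\frac pn\tr\big((H_i)_+^{p-1}B\big)+Cn^{-cp}
\le F(Y_{i-1})+Cn^{-cp}.
\]
Let $\mathcal G=\bigcap_i(\mathcal A_i\cap\mathcal G_i)$, so that $\Pr(\mathcal G)\to1$. Since $F(Y_0)=0$, iteration gives $\E[F(Y_n)\one_{\mathcal G}]\le Cn^{1-cp}$. The exponent $c$ does not depend on $p$, so we may choose $p>1/c$. Then $Y_n\preceq\eta I$ with probability tending to one, and consequently
\[
S\preceq M^{-1}+\Gamma[M]+(C_\alpha+4)\eta I .
\]
As $\eta$ is arbitrary, part 1 holds for regular $M$.

Now let $M$ be any admissible matrix, and put $M'=(M^{-1}+\eps I)^{-1}\preceq M$. Jensen's inequality and (V) give
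\[
x^\top M'x\le\frac{x^\top Mx}{1+\eps\,x^\top Mx/K},
\qquad\text{so}\qquad s\,x^\top M'x\le\frac1{1+\eps/K}.
\]
For a small $\alpha$ depending only on $\eps,K,L$, the matrix $M''=M'+\alpha I$ is thus $\alpha$-regular and satisfies $\Gamma[M'']\preceq\Gamma[M']+\eps I$. Hence $M''^{-1}+\Gamma[M'']\preceq M^{-1}+\Gamma[M]+2\eps I$. This proves part 1.

\medskip\noindent\textbf{Step 5: an empty spectral window produces an envelope.}

\begin{lemma}\label{lem:window}
Fix $\eta>0$ and an integer $r\ge0$, with $d>r$. Let $H=A+S$, and let $A$ and $z\in\R$ be deterministic and bounded. Let $E$ be the event that $H$ has no eigenvalue in $(z-\eta,z+\eta)$ and at most $r$ eigenvalues above $z$. Suppose $\liminf\Pr(E)>0$. Then for large $n$ there are a deterministic admissible pair $(M,T)$ and a deterministic $D\succeq0$ of rank at most $r$ such that:
\begin{enumerate}
\item[(a)] $\|A+M^{-1}+\Gamma[M,T]-zI-D\|\to0$.
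\item[(b)] On $E$, outside an event of probability $o(1)$, at most $r$ samples fall outside $T$, and each of them satisfies $x_i^\top(z-H)^{-1}x_i\le-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $w=z+\ii/\log n$, $\bar G=\E G(w)$ and $N=\re\bar G$. On $E$, the real matrix $G(z)$ has norm at most $1/\eta$ and at most $r$ negative eigenvalues, and $\|G(w)-G(z)\|=o(1)$. By \eqref{eq:conc}, for any deterministic unit vectors,
\[
a^\top G(z)b=a^\top\bar Gb+o_P(1)\quad\text{on }E .
\]
Since $\Pr(E)$ is bounded below, testing on extreme eigenvectors gives $\|\im\bar G\|\to0$ and $\|N\|\le1/\eta+o(1)$. Let $V$ be spanned by the bottom $r$ eigenvectors of $N$. Testing on the bottom $r+1$ eigenvectors shows that $N\succeq-o(1)I$ on $V^\perp$.

Put $\alpha=1/(2+2K/\eta)$ and
\[
T=\{s\,x^\top Nx\le1-\alpha\}\cap\{\|\Pi_Vx\|\le n^{-c_0}\}.
\]
By \eqref{eq:markov} and union bounds, with probability tending to one,
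\[
\max_i\|\Pi_Vx_i\|\le n^{-c_0},\quad
\max_i|x_i^\top(G_i(w)-N)x_i|=o(1),\quad
\max_{i\ne j}|x_i^\top G(w)x_j|=o(1).
\]
The second estimate uses \eqref{eq:conc}. For the third, apply \eqref{eq:sm} twice to get $|x_i^\top Gx_j|\le(1+K\log n)^2|x_i^\top G_{ij}x_j|$. The last factor has $L^q$ norm at most $Cn^{-1/2}\log n$.

Work on the intersection of this event with $E$. By \eqref{eq:sm}, uniformly in $i$,
\[
(1-s_ix_i^\top Nx_i)\,(1+s_ix_i^\top G(z)x_i)=1+o(1).
\]
Both factors have modulus at most $1/(2\alpha)+o(1)$, and hence at least $2\alpha-o(1)$. If sample $i$ is outside $T$, the first factor is less than $\alpha$, so both factors are negative. Since $x_i^\top Nx_i\ge-o(1)$, this forces $s_i=1$, and so $x_i^\top G(z)x_i\le-1$. Given $r+1$ such samples, the matrix $(x_i^\top G(z)x_j)$ indexed by them would be negative definite. This is impossible, as $G(z)$ has at most $r$ negative eigenvalues. This proves (b).

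By (b), $\Pr\{\operatorname{Bin}(n,\Pr(T^c))\le r\}$ is bounded below, so $\Pr(T^c)=O(1/n)$. Now \eqref{eq:dyson} and $\|\bar G-N\|\to0$ give
\[
(z-A-\Gamma[N,T])N=I+o(1).
\]
The first factor is bounded. So $N$ has a bounded inverse, and $N^{-1}=z-A-\Gamma[N,T]+o(1)$. In particular $N\succ0$ on $V^\perp$ for large $n$.

Set $M=|N|$ and $D=M^{-1}-N^{-1}\succeq0$. Both $D$ and $M-N$ are bounded and supported on $V$. Hence $x^\top(M-N)x=o(1)$ uniformly on $T$. It follows that $(M,T)$ is admissible and $\Gamma[M,T]=\Gamma[N,T]+o(1)$. This proves (a).
\end{proof}

\medskip\noindent\textbf{Step 6: exactness and limit laws.}
For \eqref{eq:up}, choose $(M,T)$ within $\eps/2$ of the infimum \eqref{eq:Lambda}, and apply part 1 to $(s,h\one_T)$. With probability at least $(1-t/n)^n$, all samples lie in $T$ and this truncation leaves $S$ unchanged. Monotonicity of eigenvalues gives \eqref{eq:up}.

For \eqref{eq:low}, write $\pi_0$ for its right side and $\Lambda=\Lambda_k(A,t)$. Suppose that along a subsequence the event $\{\lambda_k(A+S)\le\Lambda-\eps\}$ has probability at least $\pi_1>\pi_0$. Divide $(\Lambda-\eps,\Lambda-\eps/2)$ into $j$ equal open windows, with $j$ fixed and $\pi_2:=(1-k/j)\pi_1>\pi_0$. On the event, at most $k-1$ windows contain an eigenvalue. By averaging, some window, with center $z$, satisfies the hypothesis of Lemma~\ref{lem:window} with $r=k-1$ and $\Pr(E)\ge\pi_2$.

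By (b), $\Pr\{\operatorname{Bin}(n,\Pr(T^c))\le k-1\}\ge\pi_2-o(1)$. Since $\Pr\{\operatorname{Bin}(n,t/n)\le k-1\}\to\pi_0$, we have $\Pr(T^c)\le t/n$ for large $n$. Then (a) gives $\Lambda\le z+o(1)$, which contradicts $z<\Lambda-\eps/2$. This proves part 2.

For $k=1$, both bounds in part 2 equal $e^{-t}$. The function $\Lambda_1(A,\cdot)$ is nonincreasing, so $\Lambda_1(A,t)$ is an $e^{-t}$-quantile of $\Lambda_1(A,\mathcal E)$. Applying part 2 on an arbitrarily fine finite grid of levels $e^{-t}$ proves convergence in L\'evy distance. The last assertion follows by letting $t\downarrow0$ in \eqref{eq:up} and $t\to\infty$ in \eqref{eq:low}. \qed

\subsection{Proof of Theorem~\ref{thm:cert}}\label{app:cert}

It remains to prove \eqref{eq:cert}. Take $s\equiv1$.

\medskip\noindent\textbf{Step 1: what the split detects.}
Let $Z_j=(\hG_j-\Gamma)/2$. These matrices are independent and centered, with $\hG-\Gamma=Z_1+Z_2$ and $\hD=\|Z_1-Z_2\|$. For deterministic unit $a,b$, we have $\E(a^\top Z_jb)^2\le L^4/n$ and $\E\|Z_jb\|^2\le KL^2$. Conditioning on $Z_2$ gives $\E(a^\top Z_1Z_2b)^2\le KL^6/n$. Also $(Z_1+Z_2)^2-(Z_1-Z_2)^2=2(Z_1Z_2+Z_2Z_1)$. So every deterministic projection $\Pi$ of bounded rank satisfies
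\begin{equation}\label{eq:split}
\|\Pi(\hG-\Gamma)\Pi\|=o_P(1),\qquad\|(\hG-\Gamma)\Pi\|\le\hD+o_P(1).
\end{equation}
We also have
\begin{equation}\label{eq:norms}
\lambda_{k+1}(\Gamma)\le\hl_{k+1}+o_P(1),\qquad\max_i\|x_i\|^2\le\hD+o_P(1).
\end{equation}
The first bound follows from the min--max principle and \eqref{eq:split}, applied to the top $k+1$ eigenvectors of $\Gamma$.

For the second, let $x_i\ne0$ and $a=x_i/\|x_i\|$. Then $a^\top(Z_1-Z_2)a=\pm\|x_i\|^2+\sum_{j\ne i}\pm(a^\top x_j)^2$, with the signs of the split. Given $x_i$, the sum has mean $O(1/n)$, and it has $L^{q/2}$ norm $O(n^{-1/2})$ by Burkholder's inequality. Apply \eqref{eq:markov} and a union bound.

\medskip\noindent\textbf{Step 2: a deterministic subspace accounts for the gap.}
Suppose that \eqref{eq:cert} fails with probability bounded below along a subsequence. Put $\eta=\eps/10$. Failure of either inequality implies $\hgap>\hD+10\eta$. By Theorem~\ref{thm:main}, $\|\hG\|\le C$ with probability tending to one. So along a further subsequence there is a fixed $z\in\eta\mathbb Z$ for which the event
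\[
\mathcal B=\{\eqref{eq:cert}\text{ fails}\}\cap\{z-2\eta<\hl_{k+1}\le z-\eta\}
\]
has probability bounded below. From now on we work on $\mathcal B$ and discard events of probability $o(1)$.

We have $\hl_k-z>\hD+8\eta$. Thus Lemma~\ref{lem:window} applies with $A=0$ and $r=k$, and $\mathcal B\subseteq E$. A sample outside $T$ would satisfy
\[
-1\ge x_i^\top(z-\hG)^{-1}x_i\ge-\|x_i\|^2/(\hl_k-z),
\]
contrary to \eqref{eq:norms}. So all samples lie in $T$. The envelope for $h\one_T$ and part (a) of the lemma now give
\begin{equation}\label{eq:detsub}
\hG\preceq(z+\eta)I+D\preceq(\hl_{k+1}+3\eta)I+D .
\end{equation}

\medskip\noindent\textbf{Step 3: the comparison matrix.}
Let $\Gamma'$ be obtained by rounding the eigenvalues of $\Gamma$ down to multiples of $\eta$. It has at most $1+L^2/\eta$ distinct eigenvalues. Let $W$ be the smallest $\Gamma'$-invariant subspace containing $U$ and the range of $D$. It is deterministic and has bounded dimension. With $\Pi=\Pi_W$ and $\Pi^\perp=I-\Pi$, we have $\|\Pi^\perp\Gamma\Pi\|\le\eta$. Define
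\[
Q=\Pi\Gamma\Pi+\Pi^\perp\hG\Pi^\perp .
\]
By \eqref{eq:split},
\[
\|\hG-Q\|\le\|\Pi(\hG-\Gamma)\Pi\|+\|\Pi^\perp\hG\Pi\|\le\hD+2\eta .
\]
The subspaces $U$, $W\cap U^\perp$ and $W^\perp$ are invariant under $Q$. On the last two, $Q\preceq(\hl_{k+1}+3\eta)I$, by \eqref{eq:norms} and \eqref{eq:detsub} respectively.

Let $X=(I-\Pi_U)\Pi_{\hU}$, so that $\|X\|=\sin\Theta(\hU,U)$. Following Davis and Kahan, write
\[
X\hG-QX=(I-\Pi_U)(\hG-Q)\Pi_{\hU}.
\]
We have $\|X\hG\|\ge\hl_k\|X\|$. Since $Q\succeq0$, we also have $\|QX\|\le(\hl_{k+1}+3\eta)\|X\|$. Hence $\hgap\cdot\|X\|\le\hD+5\eta$.

Finally, Weyl's inequality gives $\lambda_k(Q)\ge\hl_k-\hD-2\eta>\hl_{k+1}+3\eta$. The top $k$ eigenvalues of $Q$ must therefore be those on $U$, so $\lambda_k(Q)=\lambda_k(\Gamma)$. With \eqref{eq:norms}, this gives $\gap(\Gamma)\ge\hgap-\hD-3\eta$. Both inequalities in \eqref{eq:cert} hold, which contradicts the definition of $\mathcal B$. \qed

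\subsection{Proofs of the Consequences}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:delta}]
Let $(M,T)$ be admissible for $s\equiv1$, with $\Pr(T^c)\le t/n$, and put $\ell=x^\top Mx$. By \eqref{eq:basic}, $\|\E[hh^\top\one_{T^c}]\|=o(1)$. Apply the envelope to $h\one_T$ with each constant sign. When all samples lie in $T$,
\[
\pm(\hG-\Gamma)\preceq M^{-1}+\E\Big[\frac{\ell}{1\mp\ell}hh^\top\one_T\Big]+o_P(1)I .
\]
Since $\ell/(1+\ell)\le\ell/(1-\ell)$, both right sides are at most $-\Gamma+M^{-1}+\Gamma[M,T]+o_P(1)I$. So $\Delta$ satisfies \eqref{eq:up} with $k=1$ and $A=-\Gamma$. It satisfies \eqref{eq:low} because $\Delta\ge\lambda_1(\hG-\Gamma)$. The limit law follows as in Step 6.

For the explicit bound we may assume $\sigma>0$. Take $M=I/(R+\sigma)$ and discard nothing. Then $\ell/(1-\ell)\le\|x\|^2/\sigma$, which gives $\Delta\le R+\sigma+\sigma^2/\sigma+o_P(1)$.
\end{proof}

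\begin{proof}[Proof of Corollary~\ref{cor:overlap}]
By Ky Fan's maximum principle, $\Phi_n(\tau)=\sum_{j\le k}\lambda_j(\hG+\tau\Pi)$ is convex and satisfies $\Phi_n(\tau)\ge\Phi_n(0)+\tau\tr(\Pi_{\hU}\Pi)$. By Theorem~\ref{thm:main}, $\Phi_n(\tau)\to\Phi(\tau)$ in probability. Take difference quotients on both sides of zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:probe}]
Write $\vartheta=L\sin\Theta(\hU,U)$. Given the sample, the two scores differ by at most $\vartheta$ in $L^q$. For every $u>0$, the disagreement probability is therefore at most $C_0u^\kappa+(\vartheta/u)^q$. The case $\vartheta=0$ is trivial. Otherwise take $u=\vartheta^{q/(q+\kappa)}$ and apply Theorem~\ref{thm:cert}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bbp}]
We first show that for $\tau>-\theta$ and every $t>0$,
\begin{equation}\label{eq:scalar}
\Lambda_1(\tau uu^\top,t)\to\Phi(\tau)=\inf_{0<m<\bar m}\max\Big\{\frac1m+\psi(m),\ \tau+(1+\theta)\psi(m)\Big\}.
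\end{equation}
For the upper bound, take $M=mI+Cuu^\top$ and $T=\{|u^\top x|\le n^{-c_0}\}$. Then $\Pr(T^c)=o(1/n)$ and $\Gamma[M,T]=\psi(m)(I+\theta uu^\top)+o(1)$. Let $n\to\infty$ and then $C\to\infty$.

For the lower bound, take nearly optimal pairs $(M,T)$, and let $m_n$ be the smallest eigenvalue of $M$. The objective is bounded, so $m_n$ is bounded below. Admissibility and $\Pr(T)\to1$ give $\limsup m_n\le\bar m$. Pass to a subsequence with $m_n\to m$. For $0<m'<m$ and large $n$, we have $x^\top Mx\ge\gamma m'\rho^2$. Therefore
\[
\Gamma[M,T]\succeq\psi(m')(I+\theta uu^\top)-o(1)I .
\]
Test the objective on $u$ and on a bottom eigenvector of $M$, using $\tau+\theta\psi(m')\ge0$. Letting $m'\uparrow m$ proves \eqref{eq:scalar}.

The second entry of the maximum minus the first is $\tau+\theta\psi(m)-1/m$, which increases in $m$. If $\theta<\theta_c$, it is negative up to $m_*$ for small $\tau$. Then $\Phi$ is constant near zero.

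If $\theta>\theta_c$, the entries cross at some $m<m_*$. The first decreases there and the second increases, so the crossing attains the infimum. Implicit differentiation gives $\Phi'(0)=(1-m^2\psi'(m))/(1+\theta m^2\psi'(m))$. Theorem~\ref{thm:main} and Corollary~\ref{cor:overlap} give the stated limits in both cases.

Finally, $m^2\psi'(m)\le1$ for $m<m_*$. With $Z=\rho^2/(1-\gamma m_*\rho^2)$, monotone convergence gives
\[
1\ge\gamma m_*^2\,\E Z^2\ge\gamma m_*^2(\E Z)^2=\gamma/\theta_c^2 .
\]
Equality requires $Z$, and hence $\rho$, to be constant. For $\rho\equiv1$ we have $m_*=1/(\gamma+\sqrt\gamma)$ and $\theta_c=\sqrt\gamma$.
\end{proof}

\end{document}
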